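# The Price of Efficiently Teaching the Crowd to Classify

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy must a teacher give up in order to choose her examples in polynomial time? The STRICT policy of Singla et al. (2014) brings a noise-tolerant learner to error $\epsilon$, but it competes only with teaching sets whose error is smaller by a factor $2/p$, where $p$ is the prior probability of the target. We determine how far this slack can be reduced for linear separators in every fixed dimension $d\ge4$. Against teaching sets of size $k$, for noise-free learners and for logistic learners of bounded confidence, the answer is $\min\{1/p,\,k^{\lfloor d/2\rfloor}\}$, up to arbitrarily small powers of $k$ and $1/p$. A new policy attains this bound. Beating it is NP-hard, even with polynomially more examples.

## 1. Introduction

Crowd workers label data more accurately after seeing a few well-chosen examples. Singla et al. (2014) turned the choice of these examples into an optimization problem: find the smallest set after which the learner's expected error is at most $\epsilon$. Writing $\mathrm{OPT}(\epsilon)$ for its size, they showed that a greedy policy, STRICT, succeeds with $\mathrm{OPT}(p\epsilon/2)\cdot O(\log\frac1{p\epsilon})$ examples.

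This is a near-optimality guarantee when $p$ is a constant. However, a uniform prior on $n$ hypotheses has $p=1/n$, and $\mathrm{OPT}(\epsilon/2n)$ can be far larger than $\mathrm{OPT}(\epsilon)$. We therefore ask: *is the factor $1/p$ a weakness of STRICT, or must every efficient teacher pay it?*

The factor arises because the learner's error is a ratio and STRICT controls only the numerator. An example that refutes a poor hypothesis may also refute many nearly correct ones, which shrinks the denominator. A good teacher must decide which nearly correct hypotheses to spare.

For linear separators this decision is geometric. The hypotheses consistent with $k$ examples lie in a polytope, which splits into $O(k^{\lfloor d/2\rfloor})$ simplices. Our policy (Section 4) guesses one simplex and spares it. Our main result (Section 4.2) is that no efficient teacher can guarantee a substantially better error. The exponent in the Upper Bound Theorem for polytopes is thus also the threshold for efficient teaching.

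## 2. Background and Teaching Process

### 2.1 The domain and the protocol

Let $\mathcal X\subset\mathbb R^d$ be a set of $m$ examples. Let $\mathcal H$ be a set of $n$ affine functions $h(x)=\langle\theta_h,(x,1)\rangle$, none of which vanishes at an example. A target $h^*\in\mathcal H$ defines the labels $y(x)=\operatorname{sgn}h^*(x)$, and $\operatorname{err}(h)$ is the fraction of $\mathcal X$ that $h$ mislabels. The teacher knows the whole instance and shows a set $A\subseteq\mathcal X$ with its true labels. Throughout, $d$ is fixed and
$$q=\lfloor d/2\rfloor .$$

### 2.2 Existing guarantees

**Noise-free teaching:** Goldman and Kearns (1995) ask the teacher to eliminate every wrong hypothesis, which is a set cover problem. Kumar et al. (2020) use hyperplane arrangements to analyze the average cost of such exact teaching. When all wrong hypotheses must go, the question of which to spare does not arise.

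**Noise-tolerant teaching:** Singla et al. (2014) prove the guarantee above, and NP-hardness of exact optimization. For linear separators they also bound the number of examples under a richness assumption on $\mathcal X$, which we do not make. Chen et al. (2018) extend the surrogate approach to explanations. Devidze et al. (2020) extend it to imperfect knowledge, and keep the stopping threshold $p\epsilon$. Telle et al. (2026) give tight running times for exact optimization with a different noisy learner. We know of no earlier work that removes the factor $1/p$ or proves it necessary.

**Geometric covering:** Our tools are classical: the Upper Bound Theorem (McMullen, 1970), random sampling (Clarkson and Shor, 1989), simplicial partitions (Matoušek, 1992), and the neighborliness of the moment curve (Gale, 1963). Chan and Grant (2014) encode vertex cover in geometric covering problems to prove APX-hardness. Kumar, Sintos and Suri (2019) give bicriteria algorithms for the related goal of leaving many points uncovered. Neither of these two works treats a normalized error.

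## 3. Model of the Learner

We use the posterior that defines the optimization problem of Singla et al. The learner has a prior $P_0$, with $p=P_0(h^*)>0$, and a parameter $\alpha$ that is a positive rational or $\infty$. Put $\lambda(h,x)=1$ if $h$ labels $x$ correctly, and otherwise
$$\lambda(h,x)=\frac1{1+\exp(\alpha|h(x)|)}\le\frac12 .$$
After seeing $A$, she gives $h$ the weight $Q(h|A)=P_0(h)\prod_{x\in A}\lambda(h,x)$. Her expected error is
$$\operatorname{Err}(A)=\frac{U(A)}{Z(A)},\qquad U(A)=\sum_hQ(h|A)\operatorname{err}(h),\qquad Z(A)=\sum_hQ(h|A).$$
Note that $p\le Z(A)\le1$. Let $\mathrm{OPT}(\epsilon)$ be the least $|A|$ with $\operatorname{Err}(A)\le\epsilon$, or $\infty$ if there is no such set.

The learner is *noise-free* if $\alpha=\infty$. An instance is *$B$-bounded* if $\alpha|h(x)|\le B$ for all $h$ and $x$. This holds with constant $B$ whenever $\alpha$, the features and the coefficients are bounded. Our algorithms treat the values $\lambda(h,x)$ as given numbers. Rounding them to polynomially many bits changes the guarantees only by constant factors.

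## 4. Teaching Algorithm

Fix $\epsilon\in(0,1)$ and let $L=\lceil\ln\frac2{p\epsilon}\rceil$. A teacher has **slack** $s$ and **overhead** $r$ if, for every integer $k\ge1$, her output $A$ satisfies
$$\mathrm{OPT}(\epsilon/s)\le k\quad\Longrightarrow\quad \operatorname{Err}(A)\le\epsilon\ \text{ and }\ |A|\le rk .$$
Both $s$ and $r$ may depend on $k$ and on the instance. In these terms, STRICT has slack $2/p$ and overhead $O(L)$.

A *block* is a nonempty set consisting of all $h\in\mathcal H$ for which $\theta_h$ lies in some intersection of $d+1$ closed halfspaces of $\mathbb R^{d+1}$. For $G\subseteq\mathcal H$, let $\mathcal X^+(G)$ be the examples that every member of $G$ labels correctly, and $\mathcal X^-(G)$ those that every member mislabels.

Our policy SPARE (*Simplex-Protecting Algorithm for Reducing Error*) tries every block. It starts from a *seed* $E\subseteq\mathcal X^-(G)$ and then adds only examples that leave the block's weight unchanged. Seeds come from a family $\mathcal S(G)$ specified in the proof of Theorem 1. For noise-free learners the only seed is $\emptyset$.

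> **Policy 1: SPARE**
>
> 1. **Input:** $\mathcal X$, $\mathcal H$, $h^*$, $P_0$, $\alpha$, $\epsilon$.
> 2. **For** each $G$ that is a block or equals $\{h^*\}$, and each $E\in\mathcal S(G)$:
>    - Set $A\gets E$ and record $A$.
>    - **While** $\mathcal X^+(G)\not\subseteq A$: add to $A$ the $x\in\mathcal X^+(G)\setminus A$ minimizing $U(A\cup\{x\})$, and record $A$.
> 3. **Output:** a smallest recorded set with $\operatorname{Err}(A)\le\epsilon$, if there is one.

The run with $G=\{h^*\}$ picks examples in the same order as STRICT.

### 4.1 Approximation Guarantees

**Theorem 1.** *Fix $d\ge2$. SPARE has overhead $L$ and slack $\min\{2/p,\,s_0\}$, where:*

1. *for noise-free learners, $s_0=O(k^q)$, in polynomial time;*
2. *for $B$-bounded instances, with $B$ and $\delta\in(0,1)$ fixed, $s_0=O(k^qp^{-\delta})$, in polynomial time;*
3. *for all instances, $s_0=O(k^q\log^d(2/p))$, in time polynomial in the input size and $m^{\log(2/p)}$.*

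The proof, given in the supplementary material, finds a block that carries a large share of the posterior of the best set of size $k$. A noise-tolerant learner can retain a block that mislabels a few of the examples shown, and the seed stands in for those examples.

### 4.2 Lower Bounds for Linear Separators

Neither term of the minimum can be improved, and neither can any product that interpolates between them.

**Theorem 2.** *Fix $d\ge4$, $\alpha$, $\delta\in(0,1)$, and $a,b\ge0$ with*
$$\frac aq+b<1 .$$
*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time teacher has slack $O(k^ap^{-b})$ and overhead $O(n^{1-\delta}L)$. For finite $\alpha$ this holds on $1$-bounded instances. For $b=0$ it holds under the uniform prior.*

Taking $a=0$ shows that the factor $p$ in STRICT's guarantee cannot be replaced by $p^{0.99}$, even in $\mathbb R^4$ and even if the logarithmic overhead is relaxed to $n^{0.99}$.

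Conversely, suppose $b>0$ and $a/q+b>1$. With $t=\min\{1,a/q\}$ we have $\min\{1/p,k^qp^{-\delta}\}\le k^{qt}p^{-(1-t)-\delta}$ and $1-t<b$. So parts 1 and 2 of Theorem 1 give slack $O(k^ap^{-b})$, and the line $a/q+b=1$ is the exact threshold.

The proof encodes a graph so that good teaching sets are vertex covers. The nearly correct hypotheses that survive are then the $q$-subsets of an independent set. This raises the inapproximability of the independence number to the power $q$.

### 4.3 Uniform Priors

Under a uniform prior, STRICT has slack $2n$. Whether this can be improved depends on the learner's tolerance to noise.

**Theorem 3.** *Let the prior be uniform and fix $\delta>0$.*

1. *Let $\alpha=\infty$ and $d\ge4$. SPARE has slack $O(n^{q/(q+1)})$ with overhead $L+1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time teacher has slack $O(n^{q/(q+1)-\delta})$ with overhead $O(L)$.*
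2. *Fix $\alpha<\infty$ and $d\ge6$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time teacher has slack $O(n^{1-\delta})$ with overhead $O(L)$, even on $1$-bounded instances.*

## 5. Conclusions

Measured by the target's prior alone, STRICT's slack has the best possible exponent. For linear separators it can be traded for the $\lfloor d/2\rfloor$-th power of the size of the competing teaching set, and for no smaller power when $d\ge4$.

Our hard instances use inverse-polynomial $\epsilon$. We prove no lower bound for $d\le3$, and we do not know whether part 3 of Theorem 1 can be achieved in polynomial time.

## A. Supplementary Material

We use three published results.

**Upper Bound Theorem** (McMullen, 1970). *For fixed $d$, a $d$-polytope with $k$ facets has $O(k^{\lfloor d/2\rfloor})$ vertices.*

**Partition Theorem** (Matoušek, 1992). *Fix $D\ge2$. For integers $2\le\sigma<\nu$, any $\nu$ points of $\mathbb R^D$ can be partitioned into classes with sizes in $[\sigma,2\sigma)$, each contained in a relatively open simplex, so that every hyperplane crosses $O((\nu/\sigma)^{1-1/D})$ of the simplices.* A hyperplane crosses a simplex if it meets it without containing it.

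**Hardness of independent set** (Håstad, 1999; Zuckerman, 2007). *For every $\gamma\in(0,\frac12)$ it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\gamma}$ from those with independence number at most $N^\gamma$.*

We also use the standard fact that, in fixed dimension, the subsets of a finite point set cut off by halfspaces can be listed in polynomial time. The same then holds for intersections of a bounded number of halfspaces, and in particular for blocks.

### A.1 Proofs of the upper bounds

Let $D=d+1$ and $\phi(x)=y(x)(x,1)\in\mathbb R^D$. Then $h$ mislabels $x$ exactly when $\langle\theta_h,\phi(x)\rangle<0$.

**Lemma 1.** *Let $|A|\le k$, with $k\ge1$, and let $\ell\ge0$ be an integer. The hypotheses with at most $\ell$ mistakes on $A$ are covered by $O(k^q(\ell+1)^d)$ blocks, in each of which all hypotheses make the same mistakes on $A$.*

*Proof.* Take the vectors $\phi(x)$, $x\in A$, together with $D$ copies of $\theta_{h^*}$. Perturb them so that any $D$ are linearly independent and none is orthogonal to any $\theta_h$, without changing the sign of any nonzero inner product with a $\theta_h$. The *level* of a point is the number of these vectors with which its inner product is negative. The target has level $0$, and the hypotheses to be covered have level at most $\ell'=\ell+D$.

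The hyperplanes orthogonal to the vectors divide $\mathbb R^D$ into open cells. Call a half-line from the origin a *ray* if it lies on $d$ of the hyperplanes. By general position, the closure of a cell is a cone over a simple $d$-polytope. Its vertices correspond to rays whose level is at most that of the cell. Each ray touches $2^d$ cells.

We count rays of level at most $\ell'$ by the method of Clarkson and Shor. Keep each vector independently with probability $\rho=1/(\ell'+1)$. Such a ray is a level-$0$ ray of the sample with probability at least $\rho^d(1-\rho)^{\ell'}\ge\rho^d/3$. A sample of at most $d$ vectors has at most two rays. The level-$0$ rays of a larger sample correspond to the vertices of a $d$-polytope with at most $k+D$ facets, so there are $O(k^q)$ of them. Taking expectations, there are $O(k^q(\ell+1)^d)$ rays of level at most $\ell'$.

The barycentric subdivision of a simple $d$-polytope has $d!$ simplices per vertex. Hence the cells of level at most $\ell'$ are covered by $O(k^q(\ell+1)^d)$ closed simplicial cones, each inside the closure of one cell. No $\theta_h$ lies on a hyperplane, so the hypotheses in one cone lie in one open cell and make the same mistakes on $A$. ∎

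**Lemma 2.** *Fix $\eta>0$. Given $Y\subseteq\mathcal X$, one can list in polynomial time a family of subsets of $Y$ with the following property. For every $E^*\subseteq Y$, some listed $E$ has $|E|=|E^*|$ and*
$$\big|\,|\phi(E)\cap\Pi|-|\phi(E^*)\cap\Pi|\,\big|\le\eta|E^*|\quad\text{for every open halfspace }\Pi\subset\mathbb R^D .$$

*Proof.* Let $t_0\ge2$ be a large integer constant. First list all subsets of size at most $2t_0$. Next consider all tuples $(Y_1,\nu_1,\dots,Y_t,\nu_t)$ with $t\le t_0$ and $\nu_i\le m$, where each $\phi(Y_i)$ is cut out of $\phi(Y)$ by at most $2D+1$ open or closed halfspaces. There are polynomially many tuples. For each, use bipartite matching to look for disjoint sets $E_i\subseteq Y_i$ with $|E_i|=\nu_i$. If they exist, list their union.

Suppose $\nu=|E^*|>2t_0$. Apply the Partition Theorem to $\phi(E^*)$ with $\sigma=\lceil\nu/t_0\rceil$. This gives at most $t_0$ classes, with sizes $\nu_i$ and simplices $\Delta_i$. A relatively open simplex is an intersection of at most $2D+1$ halfspaces, so the tuple with $Y_i=Y\cap\phi^{-1}(\Delta_i)$ was considered. The classes themselves show that the matching exists. Let $E$ be the union that was listed.

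If the boundary of $\Pi$ does not cross $\Delta_i$, then $\phi(E_i)$ and the $i$th class have equally many points in $\Pi$. Otherwise the counts differ by at most $\nu_i<2\sigma$. The total difference is $O(\sigma t_0^{1-1/D})=O(\nu t_0^{-1/D})$, which is at most $\eta\nu$ for large $t_0$. ∎

The next lemma is the greedy argument of Nemhauser et al. (1978), on which STRICT also rests.

**Lemma 3.** *Let $A^+\subseteq\mathcal X^+(G)$. Within $|A^+|L$ steps, the run from $(G,E)$ records a set $A$ with $U(A)\le U(E\cup A^+)+p\epsilon/2$.*

*Proof.* Assume $A^+\ne\emptyset$, as otherwise $A=E$ works. The function $U$ is nonincreasing, and $1-\prod_i\lambda_i\le\sum_i(1-\lambda_i)$ for $\lambda_i\in[0,1]$. So for $A\supseteq E$,
$$U(A)-U(E\cup A^+)\le U(A)-U(A\cup A^+)\le\sum_{x\in A^+\setminus A}\big(U(A)-U(A\cup\{x\})\big).$$
While the left side is positive, each step multiplies it by at most $1-1/|A^+|$. It starts at most $1$, and $\exp(-L)\le p\epsilon/2$. ∎

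**Proof of Theorem 1.** In part 1, let $\ell=0$ and $\mathcal S(G)=\{\emptyset\}$. In the other parts, let $\ell=\lceil\log_2(1/p)\rceil$. In part 2, $\mathcal S(G)$ is the family of Lemma 2 for $Y=\mathcal X^-(G)$ and $\eta=\delta/(8(B+1))$. In part 3, it consists of all subsets of $\mathcal X^-(G)$ of size at most $\ell$. The running times follow.

Let $|A^*|\le k$. Apply Lemma 3 with $G=\{h^*\}$, $E=\emptyset$ and $A^+=A^*$. Since $Z(A^*)\le1$, some recorded $A$ has $|A|\le kL$ and
$$U(A)\le\operatorname{Err}(A^*)+p\epsilon/2 .\tag{1}$$
Dividing by $Z(A)\ge p$ gives slack $2/p$.

For the other bound, write $Z_G(A)=\sum_{h\in G}Q(h|A)$. After $A^*$, the hypotheses with more than $\ell$ mistakes have total weight $0$ in part 1, and at most $2^{-\ell-1}\le Z(A^*)/2$ otherwise. By Lemma 1, some block $G$ has a common mistake set $E^*\subseteq A^*$ with $|E^*|\le\ell$, and
$$Z_G(A^*)\ge Z(A^*)/\Lambda,\qquad\Lambda=O(k^q(\ell+1)^d).$$
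Here $E^*\subseteq\mathcal X^-(G)$ and $A^+:=A^*\setminus E^*\subseteq\mathcal X^+(G)$.

We claim that some seed $E$ has $|E|=|E^*|$ and
$$\beta^{-1}Q(h|E^*)\le Q(h|E)\le\beta\,Q(h|E^*)\quad\text{for all }h\in\mathcal H,\tag{2}$$
where $\beta=1$ in parts 1 and 3, and $\beta=\exp(\delta\ell/8)$ in part 2. In parts 1 and 3, take $E=E^*$.

In part 2, the loss $c(x)=-\ln\lambda(h,x)$ lies in $[0,B+1]$ and is a nonincreasing function of $\langle\theta_h,\phi(x)\rangle$. Each set $\{\phi(x):c(x)>t\}$ is therefore cut out of $\phi(\mathcal X)$ by an open halfspace. Since
$$\sum_{x\in E}c(x)=\int_0^{B+1}|\{x\in E:c(x)>t\}|\,dt,$$
replacing $E^*$ by the set $E$ of Lemma 2 changes every hypothesis's total loss by at most $(B+1)\eta\ell=\delta\ell/8$. This proves (2).

By Lemma 3 and (2), the run from $(G,E)$ records a set $A$ with $|A|\le|E^*|+|A^+|L\le kL$ and
$$U(A)\le\beta\,U(A^*)+p\epsilon/2 .$$
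Examples in $\mathcal X^+(G)$ do not change the weights in $G$, so
$$Z(A)\ge Z_G(E)\ge Z_G(E^*)/\beta=Z_G(A^*)/\beta\ge Z(A^*)/(\beta\Lambda).$$
Using also $Z(A)\ge p$, we get $\operatorname{Err}(A)\le\beta^2\Lambda\operatorname{Err}(A^*)+\epsilon/2$. Thus $s_0=2\beta^2\Lambda$ suffices. In part 2, both $\beta^2$ and $(\ell+1)^d$ are $O(p^{-\delta/2})$. ∎

**Proof of Theorem 3, upper bound.** Take the set $A$ in (1). If more than $k$ hypotheses are consistent with $A$, then $Z(A)>k/n$ and $\operatorname{Err}(A)\le(n/k)\operatorname{Err}(A^*)+\epsilon/2$. Otherwise, each further greedy step eliminates a hypothesis as long as $U>0$, so the error is zero within $k$ more steps. With overhead $L+1$, the slack is therefore at most $\min\{2n/k,\,O(k^q)\}=O(n^{q/(q+1)})$. ∎

### A.2 Proofs of the lower bounds

Let $d\ge4$. Let $\Gamma$ be a graph on $[N]$, with $N$ large, and let $\iota$ be its independence number. Let $K$ be a power of two that is polynomially bounded in $N$. Let $\mathcal E$ consist of the edges of $\Gamma$ and one extra pair $e_0=\{N+1,N+2\}$.

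**Lemma 4.** *In polynomial time one can construct rational points $z_v$ ($v\in[N+1]$) and $z_{e,j}$ ($e\in\mathcal E$, $j\in[K]$) of $\mathbb R^d$, called sites, and the following affine functions, none of which vanishes at a site:*

- *for each independent $q$-set $S$ of $\Gamma$ and each $i\in[K]$, a function $g_{S,i}$ that is negative exactly at the sites $z_v$ with $v\in S$;*
- *for each $e\in\mathcal E$ and $j\in[K]$, a function $f_{e,j}$ that is negative exactly at $z_{e,j}$ and the sites $z_v$ with $v\in e$.*

*Proof.* Let $\mu(t)=(t,t^2,\dots,t^d)$. A polynomial $f$ of degree at most $d$ defines an affine function whose value at a convex combination $\sum_ic_i\mu(t_i)$ is $\sum_ic_if(t_i)$. Put
$$\sigma=\frac1{8K(N+2)},\qquad\kappa=\frac1{4(N+2)^4}.$$
Let $z_v=\mu(v)$. For $e=\{u,v\}$ with $u<v$, let
$$z_{e,j}=(\tfrac12-\kappa)\big(\mu(u)+\mu(v)\big)+\kappa\,\mu(v+j\sigma)+\kappa\,\mu(0).$$

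Define $g_{S,i}(t)=\prod_{v\in S}(t-v)^2-i/(4K)$, of degree $2q\le d$. It is negative on $S$, at least $3/4$ at all other integers, and at least $-1/4$ everywhere. No $e\in\mathcal E$ is contained in $S$. So the value at any $z_{e,j}$ is at least $(\frac12-\kappa)\frac12+\frac\kappa2>0$.

For $e=\{u,v\}$ with $u<v$, let $\pi(t)=(t-u)(t-v)$ and $\xi_i=\pi(v+i\sigma)$ for $i\in[K]$. Then $\sigma\le\xi_i\le1/8$. Since $\pi'\ge1$ on $[v,\infty)$, we also have $|\xi_i-\xi_j|\ge\sigma$ for $i\ne j$. Define
$$\psi(t)=(\pi(t)-\xi_j)^2-\xi_j^2,\qquad\chi=\kappa\big(\psi(0)-\xi_j^2+\sigma^2/2\big),\qquad f_{e,j}=\psi-\chi .$$
The quartic $\psi$ vanishes at $u$ and $v$ and is at least $-\xi_j^2$ everywhere. At every other integer $|\pi|\ge1$, so $\psi\ge|\pi|(|\pi|-\frac14)\ge\frac34$. Since $\psi(0)\le(N+2)^4$, we get $0<\chi\le\frac14$. This gives the required signs at the sites $z_1,\dots,z_{N+1}$.

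The value of $f_{e,j}$ at $z_{e,i}$ is $\kappa\big((\xi_i-\xi_j)^2-\sigma^2/2\big)$, which is negative for $i=j$ and positive otherwise. A pair $e'\ne e$ has an endpoint outside $e$. So the value at $z_{e',i}$ is at least $(\frac12-\kappa)\frac34-\kappa\sigma^2/2>0$. ∎

**The instance.** Choose $J\in\{0,\log_2K\}$, with $J=0$ if $\alpha=\infty$. Set
$$R=K2^{-J},\quad\tau=\lceil q\log_2N\rceil,\quad M=2^\tau,\quad T=6\tau+J,\quad W=qTM .$$
Place examples at the sites as follows.

| Site | Number of examples |
|---|---|
| $z_v$, $v\in[N]$ | $T$ |
| $z_{N+1}$ | $J$ |
| $z_{e_0,j}$ | $W$ |
| $z_{e,j}$, $e\ne e_0$ | $M^5W$ |

All signs in Lemma 4 are strict, so a small rational perturbation makes the examples distinct without changing any sign.

The hypotheses are $h^*\equiv1$, all $f_{e,j}$, and all $g_{S,i}$ with $i\le R$. Every label is $+1$, so a hypothesis errs exactly where it is negative. The target has prior weight $\omega\in\{1,R\}$ and every other hypothesis has weight $1$. We leave these weights unnormalized, which does not affect $\operatorname{Err}$. The instance has size polynomial in $N$.

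For finite $\alpha$, scale all hypotheses by a positive rational so that $\alpha|h(x)|\le1/(J+1)$. The instance is then $1$-bounded. Each mistake multiplies a weight by a factor in $[\frac14,\frac12]$. This factor is also at least $\frac12\exp(-\frac1{J+1})$, so at most $J$ mistakes leave a weight of at least $2^{-J}/3$.

**Lemma 5.**

1. *If $\iota\ge q$, some $A$ with $|A|\le(N+1)T$ has $m\operatorname{Err}(A)\le5W/\binom\iota q$.*
2. *Every $A$ with $|A|\le K/2$ has $m\operatorname{Err}(A)\ge W/\big(6\binom\iota q+13\big)$.*

*Proof.* The quantity $m\operatorname{Err}(A)$ is the weighted average, over hypotheses, of the number of mistakes on $\mathcal X$.

(1) Let $I$ be a maximum independent set. Show all examples at the sites $z_v$ with $v\in[N+1]\setminus I$. We bound the sum of weight times mistakes for each kind of hypothesis.

- There are at most $KM$ hypotheses $f_{e,j}$ with $e\ne e_0$. Each such $e$ has an endpoint outside $I$, so the weight is at most $2^{-T}=M^{-6}2^{-J}$. Each makes $M^5W+2T\le2M^5W$ mistakes. They contribute at most $2RW$.
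- The $K$ hypotheses $f_{e_0,j}$ have weight at most $2^{-J}$ and make $W+J\le2W$ mistakes each. They contribute at most $2RW$.
- There are at most $RM$ hypotheses $g_{S,i}$, with $qT$ mistakes each. They contribute at most $RW$.

The $R\binom\iota q$ hypotheses $g_{S,i}$ with $S\subseteq I$ keep weight $1$, which gives the bound.

(2) Let $\Phi$ be the sum of weight times mistakes over all $f_{e,j}$. Let $\Psi$ be the total weight of the other hypotheses. Each $f_{e,j}$ makes at least $W$ mistakes, so their total weight is at most $\Phi/W$. Thus, whenever $\Phi>0$,
$$m\operatorname{Err}(A)\ge\frac\Phi{\Phi/W+\Psi}=\frac W{1+W\Psi/\Phi}.\tag{3}$$
For each $e\in\mathcal E$, at least $K/2$ of the sites $z_{e,j}$ contain no example of $A$. Call $v\in[N]$ *light* if $A$ has fewer than $\tau$ examples at $z_v$ when $\alpha$ is finite, or none when $\alpha=\infty$.

Suppose an edge $e$ of $\Gamma$ has two light endpoints. Then at least $K/2$ of the $f_{e,j}$ have weight at least $4^{-2\tau}=M^{-4}$, so $\Phi\ge KMW/2$. Also $\Psi\le R\big(1+\binom Nq\big)\le KM$. So (3) is at least $W/3$.

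Otherwise the light vertices are independent, and there are at most $\iota$ of them. If $S$ contains a vertex that is not light, then $g_{S,i}$ has weight at most $1/M$. Such hypotheses weigh at most $R$ in total, and so does the target. Hence $\Psi\le R\big(\binom\iota q+2\big)$. At least $K/2$ of the $f_{e_0,j}$ make at most $J$ mistakes on $A$, so $\Phi\ge\frac K2\cdot\frac{2^{-J}}3W=RW/6$. Substituting into (3) completes the proof. ∎

**Lemma 6.** *Fix a rational $\gamma\in(0,\frac12)$ and let $k=(N+1)T$. On the instances above one can choose $\epsilon$ with $L=O(\log N)$ so that the following holds. If a polynomial-time teacher has slack $s=o(N^{(1-2\gamma)q})$ and overhead $r=o(K/k)$ at this $k$, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Choose a rational $\epsilon$ with
$$\frac W{40mN^{\gamma q}}\le\epsilon\le\frac W{20mN^{\gamma q}} .$$
Both $1/\epsilon$ and $1/p$ are polynomially bounded in $N$, so $L=O(\log N)$.

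If $\iota\le N^\gamma$, Lemma 5(2) shows that every set of size at most $K/2$ has error at least $W/(19mN^{\gamma q})\ge\frac{20}{19}\epsilon$.

If $\iota\ge N^{1-\gamma}$, Lemma 5(1) and $\binom\iota q\ge(\iota/q)^q$ give a set of size at most $k$ with error at most $200q^qN^{-(1-2\gamma)q}\epsilon$. For large $N$ this is at most $\epsilon/s$. The teacher must then output a set of size at most $rk\le K/2$ with error at most $\epsilon$.

Checking the size of the output, and computing its error to within one percent, distinguishes the two cases in polynomial time. ∎

In the remaining proofs, $k=O(N\log N)$, and $K$ is the least power of two above the stated value.

**Proof of Theorem 2.** Take $J=0$, $\omega=R=K$ and $K\approx N^{(q+2)/\delta}$. The total prior weight is at most $K\big(2+\binom Nq+\binom N2\big)\le2KN^q$. Hence $1/p\le2N^q$ and $n\le2KN^q$.

The slack is $O(N^{a+qb}\log^aN)$. Since $a+qb<q$, this is $o(N^{(1-2\gamma)q})$ for small enough $\gamma$. The overhead satisfies
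$$rk=O(K^{1-\delta}N^{q+1}\log^2N)=o(K),$$
so Lemma 6 applies. If $b=0$, the bound on $1/p$ is not needed for the slack. We may then take $\omega=1$, which makes the prior uniform. ∎

**Proof of Theorem 3, lower bounds.** Take $\omega=1$ and $K\approx N^{1+\gamma}$. Overhead $O(L)$ gives $rk=O(N\log^2N)=o(K)$.

For part 1, take $J=0$. Then $n=O(N^{q+1+\gamma})$. We may assume $\delta<q/(q+1)$, so the slack is $O(N^{q+\gamma-\delta(q+1)})$.

For part 2, take $J=\log_2K$, so that $R=1$. Since $q\ge3$, we have $n=O(N^q+KN^2)=O(N^{q+\gamma})$. We may assume $\delta<1$, so the slack is $O(N^{q+\gamma-\delta q})$.

In both cases the slack is $o(N^{(1-2\gamma)q})$ for small enough $\gamma$, and Lemma 6 applies. ∎
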